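\documentclass[a4paper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{Hyp}{H}
\newtheorem*{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\title[A Short Proof of the Legendre Duality]{A Short Proof of the Legendre Duality of Spherical and Gaussian Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Genovese and Tantari on the pressures of the spherical and the regularised Gaussian spin glass with two-body sub-Gaussian Wigner interaction. It covers all temperatures and gives convergence almost surely and in mean. As in the original work, the semicircle law and standard bounds on the extreme eigenvalues are taken as known. Everything else is elementary and treats both phases at once. The main step is the intermediate value theorem, applied along a curve through a random orthonormal basis.

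\vspace{3mm}

\noindent\textbf{MSC:} 82B44.
\end{abstract}

\maketitle

\section{Introduction and Main Result}

\noindent A Gaussian vector with many comparable components lies close to a sphere. Since Berlin and Kac \cite{BK}, spherical and Gaussian spin systems have therefore been studied side by side. For mean field spin glasses, Genovese and Tantari \cite{GT} expressed the link as a Legendre transformation between the two pressures. The purpose of this note is to give a simpler proof of their theorem.

The spins $z\in\R^N$, $N\geq2$, have energy
\begin{equation}\label{eq:H}
H_N(z):=-\langle z,W_Nz\rangle,\qquad W_N:=\big(J_{ij}/\sqrt N\big)_{i,j\leq N},
\end{equation}
and the couplings form a sub-Gaussian Wigner matrix:

\begin{Hyp}
The variables $J_{ij}=J_{ji}$, $1\leq i\leq j$, are real, independent and centred. The off-diagonal ones have a common law of variance $J^2$, with $J>0$, and the diagonal ones have a common law. For some $\theta>0$, $\E e^{\theta J_{ij}^2}<\infty$ for all $i,j$.
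\end{Hyp}

\noindent Let $\mu_1\geq\dots\geq\mu_N$ be the eigenvalues of $W_N$ and let $\|W_N\|$ be its operator norm. We use \textbf{H} only through three classical facts, which hold with $\bar\lambda=2J$.
\begin{enumerate}
\item[(a)] Almost surely $\frac1N\sum_i\delta_{\mu_i}$ converges weakly to the law with density $\rho(x)=\frac{2}{\pi\bar\lambda^2}\sqrt{\bar\lambda^2-x^2}$ on $[-\bar\lambda,\bar\lambda]$ \cite[Theorem 2.4.2]{Tao}.
\item[(b)] Almost surely $\mu_1\to\bar\lambda$ and $\mu_N\to-\bar\lambda$ \cite{BY}.
\item[(c)] $\sup_N\E\|W_N\|^4<\infty$. Indeed $P(\|W_N\|>C(1+t))\leq4e^{-Nt^2}$ for all $t>0$, with $C$ independent of $N$ \cite[Corollary 4.4.8]{V}.
\end{enumerate}
These facts also follow from the spectral properties that are taken as the starting point in \cite{GT}. Counting each pair of spins only once in \eqref{eq:H} amounts to halving the couplings, and gives the value $\bar\lambda=J$ used there. All formulas below are written in terms of $\bar\lambda$ and hold in either convention.

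The Gaussian model is defined, for $\beta>0$ and $\lambda\in\R$, by
\begin{equation}\label{eq:Zg}
Z^g_N(\beta,\lambda):=\int_{\R^N}\frac{e^{-\|z\|^2/2}\,dz}{(2\pi)^{N/2}}\exp\Big(-\beta H_N(z)-\frac{\beta^2}{4N}\|z\|^4+\frac\lambda2\|z\|^2\Big),\qquad P_N^g:=\frac1N\log Z_N^g.
\end{equation}
Soft spin models of this kind were solved by Ben Arous, Dembo and Guionnet \cite{BDG} through a large deviation principle. They were later studied by interpolation in \cite{BGGT} and by steepest descent in \cite{LL}.

In the spherical model $z$ is uniform on the sphere of radius $R\sqrt N$. We write $r=R^2$ throughout, and denote by $\sigma$ the uniform probability on the unit sphere of $\R^N$. Then
\begin{equation}\label{eq:Zsf}
Z_N^{sf}(\beta,r):=\int e^{N\beta r\langle u,W_Nu\rangle}\,d\sigma(u),\qquad P_N^{sf}:=\frac1N\log Z_N^{sf}.
\end{equation}
Kosterlitz, Thouless and Jones \cite{KTJ} found the limit by steepest descent; see \cite{BL} for a rigorous and much finer analysis. The difficulty lies at low temperature, $\beta\bar\lambda r>1$, where the saddle point reaches the edge of the spectrum and the usual concentration argument for the associated Gaussian measure fails. Guionnet and Ma\"ida \cite{GM} treat this regime by a separate large deviation argument. The proof in \cite{GT} goes through annealed bounds, Chernoff estimates and auxiliary models on spherical shells. The simplest proofs known to us are those of Belius and Kistler \cite{BeK} and Guionnet and Husson \cite{GH}. They group the eigenvalues into finitely many blocks, apply the Laplace method to the Dirichlet law of the block masses, solve the resulting problem on a simplex, and then remove the discretisation.

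We shall prove the theorem of \cite{GT} in the following form.

\begin{theorem}
Assume \textbf{H}, or just {\rm(a)--(c)} for some $\bar\lambda>0$. Let $\beta>0$, $r>0$ and $\lambda\in\R$. As $N\to\infty$, $P_N^{sf}(\beta,r)$ converges almost surely and in $L^1$ to
\begin{equation}\label{eq:Asf}
A^{sf}(\beta,r)=\min_{q\geq\beta\bar\lambda}\Big(qr-\frac12\int\rho(x)\log(q-\beta x)\,dx-\frac12\log r-\frac12-\frac12\log2\Big),
\end{equation}
and $P_N^g(\beta,\lambda)$ converges almost surely and in $L^1$ to
\begin{equation}\label{eq:Ag}
A^g(\beta,\lambda)=\max_{r>0}\Big(A^{sf}(\beta,r)-\frac{\beta^2r^2}4+\frac{(\lambda-1)r}2+\frac12\log r+\frac12\Big).
\end{equation}
In particular the quenched pressures $\E P_N^{sf}$ and $\E P_N^g$ have the same limits.
\end{theorem}

\begin{remark}
By \eqref{eq:Asf}, $A^{sf}(\beta,r)+\frac12\log r$ is a minimum of affine functions of $r$. So the bracket in \eqref{eq:Ag} is concave in $r$, and any given $r>0$ maximises it for a suitable $\lambda$. This yields the inverse transformation
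$$
A^{sf}(\beta,r)=\min_{\lambda\in\R}\Big(A^g(\beta,\lambda)+\frac{\beta^2r^2}4+\frac{(1-\lambda)r}2-\frac12\log r-\frac12\Big).
$$
\end{remark}

\begin{remark}
The case $\beta=0$ is immediate. There $Z_N^{sf}=1$, while $Z_N^g$ is finite only for $\lambda<1$ and then equals $(1-\lambda)^{-N/2}$. This agrees with \eqref{eq:Asf} and \eqref{eq:Ag}, whose optimisers are $q=1/(2r)$ and $r=1/(1-\lambda)$.
\end{remark}

The proof, given in Section \ref{sec:proof}, has three steps.
\begin{enumerate}
\item For an arbitrary symmetric matrix we compute $Z_N^{sf}$ up to a factor $5N^2$.
\item We let $N\to\infty$ in the resulting formula and obtain \eqref{eq:Asf}.
\item We integrate over the radius and obtain \eqref{eq:Ag}.
\end{enumerate}

The closest precedents for the first step come from directional statistics, where the Gibbs measure of \eqref{eq:Zsf} is called the Bingham distribution. The change of variables that we use, its tuning and the resulting upper bound are those of the rejection sampler of Kent, Ganeiber and Mardia \cite{KGM}. Power \cite{P} recently bounded the acceptance rate of that sampler from below, and his result gives a sharper version of our first step. His proof rests on two substantial theorems: the S-inequality of Lata{\l}a and Oleszkiewicz \cite{LO} and a comparison theorem of Sz\'ekely and Bakirov \cite{SB}. Our contribution is to show that the elementary Lemma \ref{lem:curve} is enough, and that it gives the pressure in both phases. The third step is the ordinary Laplace method in one variable, which is also the heuristic described in \cite{GT2}.

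Section \ref{sec:concl} compares the argument with the earlier ones.

\section{Proof of the Theorem}\label{sec:proof}

\subsection{The Spherical Model at Finite Size}

\noindent In this subsection $N\geq2$ is fixed and nothing is assumed about the disorder. We begin with the standard formula for a linear change of variables on the sphere.

\begin{lemma}\label{lem:change}
If $L$ is a symmetric positive definite matrix and $f$ is continuous on the unit sphere, then
$$
\int f(u)\,d\sigma(u)=\det L\int f\Big(\frac{Lu}{\|Lu\|}\Big)\,\|Lu\|^{-N}\,d\sigma(u).
$$
\end{lemma}

\begin{proof}
The substitution $x=Ly$ gives
$$
\int_{\|x\|\leq1}f\Big(\frac x{\|x\|}\Big)\,dx=\det L\int_{\|Ly\|\leq1}f\Big(\frac{Ly}{\|Ly\|}\Big)\,dy.
$$
Pass to polar coordinates. In the direction $u$ the radius runs up to $1$ on the left and up to $1/\|Lu\|$ on the right, and integrating it out gives the claim.
\end{proof}

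If $\tr L^2=N$, then $\|Lu\|^2$ has mean one under $\sigma$. It need not be concentrated near its mean. The next lemma shows that it is nevertheless found there with at least polynomial probability.

\begin{lemma}\label{lem:curve}
If $L$ is symmetric with $\tr L^2=N$, then for $0<\delta\leq1$
$$
\sigma\big\{u:\ \big|\,\|Lu\|-1\big|\leq\delta\big\}\geq\delta N^{-3/2}.
$$
\end{lemma}

\begin{proof}
Join the standard basis vectors $e_1,e_2,\dots,e_N,e_1$, in this order, by quarters of great circles. This gives a closed curve $\gamma$ on the unit sphere, of length $\pi N/2$, which we parametrise by arc length.

Let $O$ be any orthogonal matrix. Since
$$
\sum_{i=1}^N\|LOe_i\|^2=\tr L^2=N,
$$
the continuous function $t\mapsto\|LO\gamma(t)\|$ takes a value $\leq1$ and a value $\geq1$. Hence it equals $1$ at some $t_0$. It is Lipschitz with constant $\|L\|\leq\sqrt{\tr L^2}=\sqrt N$, so it stays within $\delta$ of $1$ for $|t-t_0|\leq\delta/\sqrt N$. Thus $O\gamma(t)$ belongs to the set in the statement for a fraction of the times $t$ that is at least
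$$
\frac{2\delta/\sqrt N}{\pi N/2}\geq\delta N^{-3/2}.
$$
Now average over $O$ with respect to the Haar probability. For each $t$ the vector $O\gamma(t)$ has law $\sigma$, so by Fubini's theorem the average of the fraction is the $\sigma$-measure of the set.
\end{proof}

For $q>\beta\mu_1$ we set
$$
F_N(q):=qr-\frac1{2N}\sum_{i=1}^N\log\big(2r(q-\beta\mu_i)\big)-\frac12.
$$
This function is strictly convex and tends to $+\infty$ at both ends of its domain. It therefore has a unique minimiser $q_N$, whatever the temperature, and the equation $F_N'(q_N)=0$ reads
\begin{equation}\label{eq:stat}
\sum_{i=1}^N\frac1{2r(q_N-\beta\mu_i)}=N.
\end{equation}

\begin{proposition}\label{prop:finite}
For every $N\geq2$, every real symmetric $N\times N$ matrix $W_N$ and all $\beta,r>0$,
$$
\frac{1}{5N^2}\,e^{NF_N(q_N)}\leq Z_N^{sf}(\beta,r)\leq e^{NF_N(q_N)}.
$$
\end{proposition}

\begin{proof}
Let $L:=\big(2r(q_NI-\beta W_N)\big)^{-1/2}$. Then
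$$
\beta rW_N=q_Nr\,I-\tfrac12L^{-2},\qquad e^{NF_N(q_N)}=e^{Nq_Nr-N/2}\det L,
$$
and \eqref{eq:stat} says that $\tr L^2=N$. By Lemma \ref{lem:change},
\begin{equation}\label{eq:exact}
Z_N^{sf}=e^{Nq_Nr}\int e^{-\frac N2\|L^{-1}u\|^2}d\sigma(u)=e^{NF_N(q_N)}\int e^{-\frac N2h(\|Lu\|)}\,d\sigma(u),
\end{equation}
where $h(s):=s^{-2}-1+\log s^2$. The inequality $\log x\leq x-1$, at $x=s^{-2}$ and at $x=s^2$, gives
$$
0\leq h(s)\leq(s-s^{-1})^2.
$$
The first inequality proves the upper bound.

For the lower bound take $\delta=1/(3\sqrt N)$. If $|s-1|\leq\delta$, then $|s-s^{-1}|=|s-1|(1+s^{-1})\leq3\delta$, so $h(s)\leq1/N$. By Lemma \ref{lem:curve} the last integral in \eqref{eq:exact} is at least
$$
e^{-1/2}\,\delta N^{-3/2}=\frac1{3\sqrt e\,N^2}\geq\frac1{5N^2}.
$$
\end{proof}

\subsection{Pressure of the Spherical Model}

\noindent For the almost sure statements we fix a realisation of the disorder for which the limits in (a) and (b) hold. This choice does not depend on $\beta$, $r$ or $\lambda$.

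\begin{proof}[Proof of the almost sure convergence to \eqref{eq:Asf}]
Let $F(q)$ be the bracket in \eqref{eq:Asf}. Since $\rho$ is bounded and the logarithm is locally integrable, $F$ is continuous on $[\beta\bar\lambda,\infty)$. It tends to $+\infty$ with $q$, so its minimum is attained. By Proposition \ref{prop:finite} it suffices to prove that $F_N(q_N)\to\min F$.

Fix $q>\beta\bar\lambda$. The function $\log(q-\beta x)$ is bounded and continuous on a neighbourhood of $[-\bar\lambda,\bar\lambda]$, which by (b) contains the spectrum for large $N$. Hence $F_N(q)\to F(q)$ by (a). As $q_N$ minimises $F_N$ and $F$ is continuous, we get
$$
\limsup_NF_N(q_N)\leq\inf_{q>\beta\bar\lambda}F(q)=\min F.
$$

Conversely, the largest term in \eqref{eq:stat} is at least $1$, so $\beta\mu_1<q_N\leq\beta\mu_1+1/(2r)$. By (b) we may pass to a subsequence that realises $\liminf_NF_N(q_N)$ and along which $q_N\to q_*\geq\beta\bar\lambda$. Let $q>q_*$. Since $F_N'\leq r$, for large $N$ in the subsequence we have $F_N(q_N)\geq F_N(q)-r(q-q_N)$. Therefore
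$$
\liminf_NF_N(q_N)\geq F(q)-r(q-q_*)\geq\min F-r(q-q_*),
$$
and we let $q\downarrow q_*$.
\end{proof}

\subsection{From the Spherical to the Gaussian Ensemble}

\noindent Write a standard Gaussian vector as $z=\sqrt{Nr}\,u$ with $\|u\|=1$. Then $u$ has law $\sigma$ and is independent of $r$, and $Nr$ is chi-squared with $N$ degrees of freedom. So $r$ has law
$$
c_N\,e^{\frac N2(\log r+1-r)}\,\frac{dr}r,\qquad c_N:=\frac{(N/2e)^{N/2}}{\Gamma(N/2)},
$$
where $\frac1N\log c_N\to0$ by Stirling's formula. Integrating over $u$ first in \eqref{eq:Zg}, we find
\begin{equation}\label{eq:polar}
Z_N^g(\beta,\lambda)=c_N\int_0^\infty\varphi_N(r)^N\,\frac{dr}r,\qquad\varphi_N(r):=e^{P_N^{sf}(\beta,r)+g(r)},
\end{equation}
with $g(r):=-\frac{\beta^2r^2}4+\frac{(\lambda-1)r}2+\frac12\log r+\frac12$.

\begin{proof}[Proof of the almost sure convergence to \eqref{eq:Ag}]
We have shown that $\varphi_N(r)\to\varphi(r):=e^{A^{sf}(\beta,r)+g(r)}$ for every $r>0$. Let $K:=\beta\sup_N\|W_N\|$, which is finite by (b). By \eqref{eq:Zsf}, the functions $r\mapsto P_N^{sf}(\beta,r)$ are $K$-Lipschitz and vanish at $r=0$. Hence $\varphi_N\to\varphi$ uniformly on compact subsets of $(0,\infty)$, and
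$$
\varphi_N(r),\ \varphi(r)\leq\Phi(r):=e^{Kr+g(r)}.
$$
The function $\Phi$ is $O(\sqrt r)$ at $0$ and has Gaussian decay at infinity. It follows that $\varphi_N\to\varphi$ uniformly on all of $(0,\infty)$, that the positive continuous function $\varphi$ attains its maximum at some $\bar r$, and that $\int_0^\infty\Phi\,dr/r<\infty$.

For every $\varepsilon>0$,
$$
\varepsilon\Big(\min_{[\bar r,\,e^\varepsilon\bar r]}\varphi_N\Big)^N\leq\int_0^\infty\varphi_N^N\,\frac{dr}r\leq\big(\sup\varphi_N\big)^{N-1}\int_0^\infty\Phi\,\frac{dr}r.
$$
Take $N$-th roots, let $N\to\infty$ and then $\varepsilon\to0$. By \eqref{eq:polar} we obtain $P_N^g\to\log\varphi(\bar r)$, which is \eqref{eq:Ag}.
\end{proof}

\begin{proof}[Proof of the convergence in $L^1$]
From \eqref{eq:Zsf} we have $|P_N^{sf}(\beta,r)|\leq\beta r\|W_N\|$. For the Gaussian model,
$$
-\beta\|W_N\|-\frac{\beta^2}2+\frac\lambda2\leq P_N^g(\beta,\lambda)\leq\Big(\|W_N\|+\frac\lambda{2\beta}\Big)^2.
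$$
The lower bound is Jensen's inequality in \eqref{eq:Zg}, because $\|z\|^2$ and $\|z\|^4$ have Gaussian means $N$ and $N(N+2)\leq2N^2$. The upper bound follows from $br-\beta^2r^2/4\leq b^2/\beta^2$, with $b=\beta\|W_N\|+\lambda/2$ and $r=\|z\|^2/N$. By (c) both pressures are bounded in $L^2$. They are therefore uniformly integrable, and their almost sure convergence implies convergence in $L^1$.
\end{proof}

\section{Conclusions and Outlooks}\label{sec:concl}

\noindent The proof is short for two reasons. First, the Lagrange multiplier is tuned at finite $N$, where \eqref{eq:stat} always has a solution. The lower bound in \cite{GT} is argued instead at a stationary point of the limit $F$, and for $\beta\bar\lambda r>1$ there is no such point. Second, we never prove that $\|Lu\|$ concentrates. A polynomially small probability is enough for the pressure, and Lemma \ref{lem:curve} obtains it from \eqref{eq:stat} alone.

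As a result we need none of the shell models, annealed bounds or concentration inequalities of \cite{GT}, no contour integral as in \cite{KTJ,BL}, and no large deviation principle as in \cite{BDG,GM}. Unlike \cite{BeK,GH}, we do not discretise the spectrum or optimise over a simplex: the one-variable formula \eqref{eq:Asf} is already visible in the identity \eqref{eq:exact}.

The price is a non-optimal polynomial factor. The last integral in \eqref{eq:exact} is the acceptance rate of the sampler of \cite{KGM}, and by \cite[Theorem 5]{P} the factor $1/(5N^2)$ in Proposition \ref{prop:finite} can be replaced by $0.759/\sqrt N$. The difference does not affect the limiting pressures. Finer questions, such as the fluctuations of order $1/N$ at high temperature \cite{BL,LL}, require a more precise evaluation of that integral than the one given here.

\end{document}
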